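# Posted pricing for the full surplus of a strategic buyer

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller posts prices for $T$ rounds to one strategic buyer, whose values are i.i.d. from an unknown distribution. Existing guarantees in this model assume geometric discounting and compete with the best fixed price. We allow polynomial discounting $\gamma_t=t^{-\alpha}$, a case left open by Amin, Rostamizadeh and Syed (2013), and we compete with the buyer's *entire value* for the goods. We give a deterministic algorithm, `Prepay`, that needs no assumption on the value distribution, and we prove lower bounds for every discount sequence. The minimax regret is $\Theta(T)$ for $\alpha<1$, $\Theta(T/\log T)$ for $\alpha=1$, and $\Theta(T^{2-\alpha})$ for $1<\alpha\le 3/2$. For $\alpha>3/2$ it is $\sqrt T$ up to a factor $\sqrt{\log T}$. The square-root barrier comes from an inequality that bounds the information an optimizing buyer reveals by the number of offers he refuses.

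## 1 Introduction

Advertising exchanges sell a stream of similar goods to the same buyer. The buyer's value changes from one good to the next, and he knows that his purchases affect later prices. Amin et al. (2013) modelled this as a repeated posted-price auction with a discounting buyer. Their algorithms require geometric discounting, and they name polynomial discounting as an open direction.

Learning algorithms for this model treat the buyer's patience as an obstacle. In dynamic mechanism design it is also a resource. A seller who knows the buyer's mean value can charge for goods before he sees what they are worth, and so collect almost their whole value. We ask whether she can do this *without knowing the distribution*, from purchase decisions alone, and at what cost.

There are two difficulties. (1) A buyer who reveals his mean value gives up his future surplus, so he must be compensated. He can also take the compensation and stop buying. (2) His only way to communicate is to accept or refuse a good, and this decision is perturbed by his private value for that good.

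**Contributions.** We measure regret against the full surplus $T\mu$, where $\mu$ is the mean value.

- We introduce `Prepay`, which locates $\mu$ to precision $1/n$, with probability one, and sells at a price close to it. For $\gamma_t=t^{-\alpha}$ it attains the upper bounds in Table 1.
- We prove that, for *every* discount sequence, every algorithm has regret $\Omega(\sqrt{T/\log T})$. This does not follow from statistical lower bounds, since the buyer knows $\mu$ and might be induced to report it. Two further lower bounds give the prices of too much and too little patience.
- Since the full surplus dominates the revenue of any fixed price, we obtain the exact minimax order for the original regret of Amin et al. when $\alpha\le3/2$, and $O(\sqrt T)$ when $\alpha>3/2$. For $\alpha>4/3$ this is below the $\Omega(T^{2/3})$ regret that is unavoidable against a truthful buyer.

| Discount | Lower bound | Upper bound |
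|---|---|---|
| $t^{-\alpha}$, $0\le\alpha<1$ | $T$ | $T$ |
| $t^{-1}$ | $T/\log T$ | $T/\log T$ |
| $t^{-\alpha}$, $1<\alpha\le 3/2$ | $T^{2-\alpha}$ | $T^{2-\alpha}$ |
| $t^{-\alpha}$, $\alpha>3/2$ | $\sqrt{T/\log T}$ | $\sqrt T$ |
| $e^{-(t-1)/H}$, $1\le H\le T$ | $H+T/H$ | $H+T/H$ |

*Table 1: Minimax regret against the full surplus, up to constants that depend only on $\alpha$.*

## 2 Pricing against a strategic buyer

We use the model of Amin et al. (2013). The horizon $T$ and the discounts $\gamma_1\ge\dots\ge\gamma_T>0$ are known to both parties. A distribution $\mathcal D$ on $[0,1]$, with mean $\mu$, is known only to the buyer.

> **Protocol.** The seller commits to a possibly randomized algorithm. For $t=1,\dots,T$:
> - the algorithm posts $p_t\in[0,1]$, based on the history $\mathcal H_{t-1}=(p_j,a_j)_{j<t}$;
> - the buyer privately observes a fresh value $v_t\sim\mathcal D$;
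> - the buyer accepts ($a_t=1$) or refuses ($a_t=0$).

The buyer maximizes $\mathbb E\sum_t\gamma_ta_t(v_t-p_t)$. The seller's regret is
$$R_T=T\mu-\mathbb E\sum_{t=1}^Ta_tp_t ,$$
and $R_T^\star$ is the infimum over algorithms of its supremum over $\mathcal D$. All our bounds hold however the buyer breaks ties.

The discount sequence enters through
$$W_t=\sum_{j=t}^T\gamma_j,\qquad M_s=\frac1{W_s}\sum_{t=s}^Tt\gamma_t,\qquad \Lambda=1+\sum_{t=1}^{T-1}\Big(1-\frac{\gamma_{t+1}}{\gamma_t}\Big).$$
We write $M=M_1$. The mean time $M$ is large for a patient buyer, and the total discount rate $\Lambda$ is large for an impatient one. The *mass* of a set of rounds is the sum of their discounts.

The upper bound asks that the discounts do not fall abruptly after a starting round $s$. The lower bounds need no such condition.

**Assumption 1** (gradual discounting, with parameters $s\le T$ and $n\ge3$). With $c_0=1/3000$, for all $s<t\le T$,
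$$\frac{\gamma_{t-1}}{\gamma_t}\le1+c_0\max\Big\{\frac1n,\Big(\frac{\gamma_t}{W_s}\Big)^{2/3}\Big\}.$$

**Remark 1.** Amin et al. use the benchmark $T\max_pp\,\mathbb P(v\ge p)\le T\mu$. We write $R_T^{\rm fix}$ for the corresponding minimax regret, so $R^{\rm fix}_T\le R_T^\star$. A third benchmark is the best revenue of an algorithm that knows $\mathcal D$. It lies between $T\mu-\Lambda$ and $T\mu$, by Lemma 1 and by (6)–(7) in the appendix. For polynomial discounts $\Lambda=O(\log T)$, so the first four rows of Table 1 hold for this benchmark as well.

## 3 Related work

**Truthful buyers.** Kleinberg and Leighton (2003) obtain regret $\widetilde O(\sqrt T)$ against the best fixed price for regular demand curves. Without regularity, their $\Omega(T^{2/3})$ lower bound applies.

**Strategic buyers with a fixed value.** Here the best fixed price earns the full surplus. For geometric discounting, the guarantees of Amin et al. (2013) and Mohri and Muñoz Medina (2014) have been improved to $O(\log\log T)$. Drutsa (2017) extends this rate to geometrically concave discounts, a class that excludes polynomial ones. Zuo (2026) studies menus, with an upper bound for geometric discounting and a lower bound for general sequences. Amin et al. prove the lower bound $W_1/12$ for $\gamma_1\le 1$, which is only a constant when $\alpha>1$.

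**Strategic buyers with i.i.d. values.** Amin et al. (2013) treat a finite price set and Lipschitz demand. Haghtalab et al. (2022) obtain $\widetilde O(\sqrt T+H)$ for regular demand, where $H$ is the discounted horizon. Both assume geometric discounting and compete with the best fixed price, whose revenue is generally $\Omega(T)$ below the full surplus.

**Dynamic mechanisms.** With a known distribution, charging before values are realized is a classical way to raise revenue (Courty and Li, 2000). Balseiro et al. (2018) approach the full surplus under additional constraints on the buyer's utility. Deng et al. (2020) compete with an optimal dynamic mechanism while learning the distribution, in a contextual auction with bids. We take the idea of prepayment from this literature. We also use the quadratic scoring rule (Brier, 1950), the convexity of a buyer's optimal surplus (Myerson, 1981), and the logit model of dynamic choice (Rust, 1987).

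## 4 The `Prepay` algorithm

The algorithm maintains an interval for $\mu$. It alternates between *blocks*, in which the buyer selects the lower or upper two thirds of the interval, and *runs*, in which goods are sold near its left endpoint. An *idle* round has price $1$ and a *free* round has price $0$. The buyer's reply is ignored in both.

**The schedule.** Given $s$ and $n\ge3$, let $\kappa=W_s/9$ and $d_k=\frac12(2/3)^k$. Let $N$ be the least integer with $d_N\le1/n$. For $1\le k\le N$ set
$$\omega_k=d_k+\sqrt{d_N/d_k},\qquad \theta_k=\frac{\kappa\,\omega_kd_k^2}{20}.$$
Block $B_k$ starts at the first round $t_k\ge s$ that comes after $B_{k-1}$ and has $\gamma_{t_k}\le\theta_k$. It consists of $t_k$ and the shortest following stretch of rounds whose mass $m_k$ satisfies
$$m_k\ge\kappa d_k\Big(1+\sum_{j=k}^N\omega_j\Big).$$
Keep the $K\le N$ blocks that are completed by round $T$. Put $\kappa_k=m_k/d_k$, $\kappa_{K+1}=0$ and $\lambda_k=\kappa_k-\kappa_{k+1}$. Run $S_k$ consists of the rounds between $B_k$ and $B_{k+1}$, and $S_K$ lasts until round $T$. The schedule does not depend on the buyer's actions.

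**Charges and fees.** In state $\ell$, the *charge* for the good of round $t\in S_k$ is
$$y_t(\ell)=(\ell-W_t/\kappa)^+,$$
except that the first good of each run has charge $0$. Let $Y_k(\ell)=\sum_{j\ge k}\sum_{t\in S_j}\gamma_ty_t(\ell)$. The *fee* for moving from $\ell$ to $\ell+d_k$ is
$$f_k(\ell)=m_k\Big(\ell+\frac{d_k}2\Big)+d_k\sum_{j=k}^K\lambda_jd_j-\big[Y_k(\ell+d_k)-Y_k(\ell)\big].\tag{1}$$
The last term refunds in advance the increase in all later charges. Appendix A shows that $0<f_k(\ell)<m_k$.

> **Algorithm 1: `Prepay`**
>
> **Input:** $T$, $(\gamma_t)$, $s$, $n$.
>
> **Initialization:** set $\ell_0=0$ and stay idle until $B_1$.
>
> **For** $k=1,\dots,K$:
> 1. Post price $1$ in round $t_k$.
> 2. If it is refused, make the next two rounds free and the rest of $B_k$ idle. Set $\ell_k=\ell_{k-1}$.
> 3. If it is accepted, post price $1$ on the shortest following stretch of mass at least $f_k(\ell_{k-1})$.
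>    - If the buyer accepts all these *payment rounds*, make the rest of $B_k$ free and set $\ell_k=\ell_{k-1}+d_k$.
>    - If he refuses one, make the rest of $B_k$ idle and set $\ell_k=\ell_{k-1}$.
> 4. In $S_k$, post $p_t=\frac{\gamma_{t+1}}{\gamma_t}y_{t+1}(\ell_k)$, with price $0$ in the last round. After a refusal, make the rest of $S_k$ idle.

In a run, each price pays for the *next* good, whose value the buyer has not yet seen. The main property of the algorithm is that its intervals are never wrong.

**Theorem 1.** For every nonincreasing discount sequence and every $\mathcal D$ with $\mu>0$, the following holds almost surely. For each $k\le K$,
$$\mu\in I_k:=[\ell_k,\ell_k+2d_k],$$
and the buyer accepts every price in $S_k$, except possibly the final zero price.

The proof is in Appendix A. The fees turn the buyer's surplus into a sum of quadratic scores for the midpoints of the intervals. The rebate $W_t/\kappa$ makes it unprofitable to overstate $\mu$, collect the refund and stop buying. The two candidate intervals overlap, so a wrong choice loses more than the realized values can make up.

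## 5 Analysis of `Prepay`

We begin with the upper bound, proved in Appendix B.

**Theorem 2.** Under Assumption 1, for every $\mathcal D$, `Prepay` satisfies
$$R_T\le36M_s+\Lambda+1700\,n+\frac{2T}n .$$

The first term pays for the rebates, and the second is interest on the prepayments. The last two trade the rounds spent in blocks against the final precision, and they balance at $n\asymp\sqrt T$. Our main lower bound shows that no discount sequence removes this trade-off.

**Theorem 3.** There is a universal $c>0$ such that $R_T^\star\ge c\sqrt{T/\log T}$ for every $T\ge2$ and every nonincreasing discount sequence.

The proof, in Appendix C, considers two buyers whose values differ by a shift $\Delta$ and have nearly logistic noise of scale $\sigma\asymp1/\log T$. Suppose the lower buyer refuses $\nu$ offers in expectation. Then, for any algorithm, the Kullback–Leibler divergence between the two slightly smoothed transcripts is at most $\Delta\nu/\sigma+o(1)$. Learning $\mu$ to precision $\Delta$ therefore costs about $\sigma/\Delta$ refusals.

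Terms of the other two kinds are also necessary, as shown in Appendix D.

**Theorem 4.** For every nonincreasing discount sequence, $R_T^\star\ge\Lambda/4$ and $R_T^\star\ge R_T^{\rm fix}\ge M/4$.

## 6 Dependence on the discount sequence

The following consequences are verified in Appendix E.

**Corollary 1.** The bounds of Table 1 hold for $R_T^\star$. For $\gamma_t=t^{-\alpha}$, the same rates hold for $R_T^{\rm fix}$ when $\alpha\le3/2$, and $R_T^{\rm fix}=O(\sqrt T)$ when $\alpha>3/2$.

**Corollary 2.** Fix an infinite nonincreasing sequence for which $\gamma_{t+1}/\gamma_t$ converges. Then $R_T^\star=o(T)$ if and only if the limit is $1$ and $M=o(T)$.

Thus the full surplus can be learned only at intermediate levels of patience. It is out of reach both for a fixed geometric discount and for a buyer who does not discount.

## 7 Discussion

**Comparison to truthful buyers.** A truthful buyer leaves the seller at most the revenue of the best fixed price, and she may fall $\Omega(T^{2/3})$ short of it. A strategic buyer with $\alpha\ge3/2$ leaves her $T\mu-O(\sqrt T)$. For such a buyer, strategic behaviour improves both the benchmark and the rate.

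**What the algorithm requires.** `Prepay` uses exact knowledge of the discounts, and the analysis assumes that the buyer optimizes exactly. The buyer may refuse any offer, but he sometimes chooses to pay more than his current value. This is permitted in the model of Amin et al., though it would not be under a round-by-round ex post participation constraint.

## 8 Conclusion

We determined the minimax regret against the full surplus for polynomial and geometric discounting. The bounds match up to constants, except for a factor $\sqrt{\log T}$ when $\alpha>3/2$. In that range we also do not know whether $\sqrt T$ can be improved against the weaker fixed-price benchmark. Adapting to an unknown discount sequence is a further question.

## A Proof of Theorem 1

**Step 1: the schedule and the fees.** We have $2d_{k-1}=3d_k$, so the intervals $I_k$ are nested in $I_0=[0,1]$. Also
$$\sum_{k\ge1}d_k=1,\qquad \sum_{k\le N}\omega_k\le6.5,\qquad \theta_{k+1}\le0.55\,\theta_k,\qquad \theta_k\le\kappa d_k/45 .$$
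Hence $m_k\ge45\gamma_{t_k}$, so a block has room for its two free rounds. The total mass of $B_k$ is at most $7.5\kappa d_k+2\theta_k\le8\kappa d_k$.

The mass $m_k$ exceeds its target by at most $\theta_k$. So $\lambda_k\ge\kappa\omega_k-\theta_{k+1}/d_{k+1}$ for $k<K$, while $\lambda_K\ge\kappa(1+\omega_K)$. It follows that
$$\lambda_K\ge\kappa,\qquad \lambda_kd_k^2\ge19\,\theta_k>8\sum_{j=k}^K\theta_j\quad(k\le K).\tag{2}$$

The slope of $Y_k$ at $u$ is nonnegative and at most the mass of $\{t:W_t\le\kappa u\}$, which is at most $\kappa u$. The bracket in (1) therefore lies between $0$ and $\kappa d_k(\ell+d_k/2)\le m_k(\ell+d_k/2)$. Since $\ell+3d_k\le1$ at the start of block $k$,
$$0<f_k(\ell)\le m_k(\ell+3d_k/2)<m_k .$$

**Step 2: behaviour in a run.** Actions in a run do not affect prices after it, so the buyer optimizes each run separately.

**Lemma 1.** The buyer's optimal expected surplus $F$ from a run with charges $(y_t)$ satisfies
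$$\sum_t\gamma_t(\mu-y_t)\le F\le\sum_t\gamma_t(\mu-y_t)^+ .$$
If all charges are below $\mu$, he accepts every price before the last round.

*Proof.* Let $C_t$ be his optimal surplus from round $t$ to the end of the run, given no earlier refusal. Let $Z_t=C_t-\gamma_ty_t$, with $Z=0$ after the run. Accepting in round $t$ is worth $\gamma_tv_t+Z_{t+1}$ and refusing is worth $0$. So $C_t=\mathbb E(\gamma_tv_t+Z_{t+1})^+$, which gives
$$\gamma_t(\mu-y_t)+Z_{t+1}\le Z_t\le\gamma_t(\mu-y_t)+Z_{t+1}^+ .$$
The bounds follow by backward induction, since the first charge is zero. If all charges are below $\mu$, then $Z_{t+1}>0$ before the last round, and accepting is strictly better. ∎

In particular, a single run over all $T$ rounds with charges just below $\mu$ earns arbitrarily close to $\mu(T-\Lambda)$. This was used in Remark 1.

**Step 3: behaviour in a block.** Let $F_k(\ell)$ be the buyer's value of run $S_k$ in state $\ell$. Let $A_k(\ell)$ be his optimal value from the start of $B_k$ in state $\ell$, with $A_{K+1}=0$. Write $b_k=1$ if the state increases in block $k$, and $b_k=0$ otherwise. For $b\in\{0,1\}$ define
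$$G_b=b\,\big(m_k\mu-f_k(\ell)\big)+F_k(\ell+bd_k)+A_{k+1}(\ell+bd_k).$$

**Lemma 2.** In every reachable state, $|A_k(\ell)-\max(G_0,G_1)|\le2\theta_k$. Almost surely, the outcome $b_k$ satisfies $G_{b_k}\ge G_{1-b_k}-4\theta_k$.

*Proof.* Refusing in round $t_k$ is worth $G_0+g$, where $g=(\gamma_{t_k+1}+\gamma_{t_k+2})\mu$. Note that $\gamma_{t_k+1}\mu<g\le2\theta_k$.

Let $G_0+C_t$ be the optimal value from round $t$ when round $t_k$ and all earlier payment rounds were accepted. Refusing a payment round is worth exactly $G_0$, so in each payment round
$$C_t=\mathbb E\big(\gamma_t(v_t-1)+C_{t+1}\big)^+\le C_{t+1}^+ .$$
Put $C=C_{t_k+1}$. Accepting in round $t_k$ is worth $\gamma_{t_k}(v_{t_k}-1)+G_0+C$. The mass of the payment rounds exceeds $f_k(\ell)$ by some $e\in[0,\theta_k]$. Paying in all of them shows that $C\ge G_1-G_0-e$.

Suppose $C_{t+1}\le\gamma_t$ in some payment round $t$. Then $C_t\le\gamma_t\mu$, and so $C\le\gamma_{t_k+1}\mu<g$. Consequently, if $C\ge g$, the buyer strictly prefers to accept every payment round, whatever his values, and $C=G_1-G_0-e$.

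He accepts in round $t_k$ only if $C\ge g$. In that case $b_k=1$ and $G_1\ge G_0$. He refuses only if $g\ge C-\theta_k$. In that case $b_k=0$ and $G_1-G_0\le4\theta_k$. The same comparisons give
$$\max(G_0,G_1-2\theta_k)\le A_k(\ell)\le\max(G_0+2\theta_k,G_1).\qquad∎$$

**Step 4: the scoring identity.** Fix $k$ and $\ell_{k-1}$. For a path $\mathbf b=(b_k,\dots,b_K)$, let $\ell_j=\ell_{j-1}+b_jd_j$ and
$$\Psi(\mathbf b)=\sum_{j=k}^K\Big[b_j\big(m_j\mu-f_j(\ell_{j-1})\big)+F_j(\ell_j)\Big].$$
Applying Lemma 2 backwards from block $K$ gives
$$\Big|G_b-\max_{\mathbf b:\,b_k=b}\Psi(\mathbf b)\Big|\le2\sum_{j=k+1}^K\theta_j.\tag{3}$$

We use two telescoping identities. The first is
$$\sum_{j=k}^K\sum_{t\in S_j}\gamma_ty_t(\ell_j)=Y_k(\ell_{k-1})+\sum_{j=k}^K\big[Y_j(\ell_j)-Y_j(\ell_{j-1})\big],$$
so the refunds in (1) cancel the dependence of the charges on the path. The second is, for $i\ge k$,
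$$(\mu-\ell_{k-1}-d_i)^2-(\mu-\ell_i-d_i)^2=2\sum_{j=k}^ib_jd_j\Big(\mu-\ell_{j-1}-\frac{d_j}2-d_i\Big).$$
Multiply it by $\lambda_i/2$, sum over $i$, and use $d_j\sum_{i\ge j}\lambda_i=m_j$. With (1) and Lemma 1, we obtain
$$\Psi(\mathbf b)=\text{const}-\frac12\sum_{i=k}^K\lambda_i(\mu-\ell_i-d_i)^2+E(\mathbf b).\tag{4}$$
Here the constant does not depend on $\mathbf b$, and
$$0\le E(\mathbf b)\le\sum_{j\ge k}\sum_{t\in S_j}\gamma_t\big(y_t(\ell_j)-\mu\big)^+$$
is the gain from abandoning runs. Let $x=(\ell_K-\mu)^+$. Since $\ell_j\le\ell_K$ and $\gamma_t=W_t-W_{t+1}$,
$$E(\mathbf b)\le\sum_t\gamma_t\Big(x-\frac{W_t}\kappa\Big)^+\le\int_0^\infty\Big(x-\frac w\kappa\Big)^+dw=\frac{\kappa x^2}2\le\frac{\lambda_Kx^2}2.\tag{5}$$

**Step 5: conclusion.** Assume inductively that $\mu\in I_{k-1}$. Let $\mathbf b$ be any path whose first step gives $\mu\notin I_k$, and put $x_i=\operatorname{dist}(\mu,I_i)>0$ for $i\ge k$. Then $|\mu-\ell_i-d_i|=d_i+x_i$ and $x\le x_K$. By (4) and (5),
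$$\Psi(\mathbf b)\le\text{const}-\frac12\sum_{i=k}^K\lambda_i(d_i^2+2d_ix_i).$$
Let $\mathbf b'$ take the other first step and keep $\mu$ in all its intervals. Its first midpoint is at distance $x_k\le d_k$ from $\mu$, and its $i$-th midpoint is at distance at most $d_i$. So
$$\Psi(\mathbf b')\ge\text{const}-\frac12\lambda_kx_k^2-\frac12\sum_{i>k}\lambda_id_i^2\ge\Psi(\mathbf b)+\frac12\lambda_kd_k^2 .$$
By (2) and (3), $G_{1-b_k}-G_{b_k}>4\theta_k$, and Lemma 2 excludes the outcome $b_k$. Thus $\mu\in I_k$ almost surely. All charges in $S_k$ are then below $\mu$, and Lemma 1 completes the proof. ∎

## B Proof of Theorem 2

The case $\mu=0$ is trivial, so let $\mu>0$.

**Step 1: the lengths of the blocks.** We have $1/n\le1.5d_N\le1.5\omega_kd_k$. Since $\omega_k\ge d_k$, we also have $(\theta_k/W_s)^{2/3}\le\omega_kd_k$. Assumption 1 therefore gives
$$\gamma_{t-1}/\gamma_t\le1+1.5\,c_0\,\omega_kd_k\qquad\text{whenever }t>s\text{ and }\gamma_t\le\theta_k .$$
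Set $L_k=200/(\omega_kd_k)\ge450$. Then
$$\sum_{k\le N}L_k\le200\sum_{k\le N}(d_Nd_k)^{-1/2}\le1650\,n .$$

Let $u_k$ be the first round $t\ge s$ with $\gamma_t\le\theta_k$, or $T+1$ if there is none. Call stage $k$ *late* if $u_k>s$ and $u_k$ comes after $B_{k-1}$.

The blocks before the first late stage are contiguous from round $s$ and need total mass at most $8\kappa$. Since $W_s=9\kappa$, they are all completed, and each of their rounds has $W_t\ge\kappa$.

In a late stage, $t_k=u_k$ and $\gamma_{t_k-1}>\theta_k$. So for all $t\le\min(T,t_k-1+L_k)$,
$$\gamma_t\ge e^{-300c_0}\theta_k\ge0.9\,\theta_k .$$
At this level the block needs at most $2+7.5\kappa d_k/(0.9\theta_k)\le L_k$ rounds. Two cases are possible:

- The block is completed with $|B_k|\le L_k$. Then the next stage is late too, because $0.9\theta_k>\theta_{k+1}$.
- The horizon ends first. Then $K=k-1$ and $\gamma_T\ge0.9\theta_k$.

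**Step 2: the cost of each round.** Every round costs at most $1$. By Theorem 1, a round $t\in S_k$ other than the last costs
$$\mu-\frac{\gamma_{t+1}}{\gamma_t}y_{t+1}(\ell_k)\le\Big(1-\frac{\gamma_{t+1}}{\gamma_t}\Big)+2d_k+\frac{W_t}\kappa .$$
Treat the initial idle rounds as a run $S_0$. Each of them costs at most $1=2d_0$.

If $k=N$, then $2d_k\le2/n$. If $k<N$, then $2d_k=3d_{k+1}\le3W_t/\kappa$, unless $W_t<\kappa d_{k+1}$. This exception requires that block $k+1$ is not completed. By Step 1, it then concerns at most $\kappa d_{k+1}/\gamma_T\le L_{k+1}$ rounds.

The late blocks, the exceptional rounds and the last rounds of runs thus cost at most $\sum_kL_k+N\le1700n$. A round in any other block costs at most $1=\min\{1,4W_t/\kappa\}$. Hence
$$R_T\le\sum_{t=1}^T\min\Big\{1,\frac{4W_t}\kappa\Big\}+\Lambda+1700n+\frac{2T}n .$$
Finally, $\kappa=W_s/9$ and $\sum_t\min\{1,W_t/W_s\}=M_s$. ∎

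## C Proof of Theorem 3

**Step 1: removing the discounts.** Fix an algorithm. Let $V_t\ge0$ be the buyer's optimal expected discounted surplus from round $t$ onwards. It is a function of $\mathcal H_{t-1}$, defined at every history by backward induction, and an optimal buyer attains it almost surely. Therefore
$$\rho_t:=\sum_{j\ge t}\gamma_j\mathbb E[v_j-a_jp_j]=\mathbb EV_t+\sum_{j\ge t}\gamma_j\mathbb E[(1-a_j)v_j].\tag{6}$$
For any real sequence $(x_t)$, with the convention $1/\gamma_0=0$,
$$\sum_{t=1}^Tx_t=\sum_{t=1}^T\Big(\frac1{\gamma_t}-\frac1{\gamma_{t-1}}\Big)\sum_{j\ge t}\gamma_jx_j .\tag{7}$$
The coefficients are nonnegative. So an inequality that holds between all discounted tail sums also holds between the undiscounted totals. Lemma 4 of Amin et al. (2013) is a statement of this kind.

**Step 2: two buyers.** Since $R^\star_T\ge1/4$ by Theorem 4, we may assume that $T$ is large. Let
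$$\varepsilon=T^{-3},\qquad \sigma=\frac1{4\ln(1+1/\varepsilon)},\qquad Q(u)=\sigma\ln\frac{u+\varepsilon}{1-u+\varepsilon},\qquad \Delta=\frac18\sqrt{\frac\sigma T}.$$
The function $Q$ is increasing on $[0,1]$, and $|Q|\le1/4$. Buyer $i\in\{0,1\}$ has values $v_t=\frac12+i\Delta+Q(U_t)\in[\frac14,1]$, where the $U_t$ are independent and uniform on $[0,1]$.

Buyer $i$ optimally refuses when $U_t<u_t^i$, for a threshold $u_t^i\in[0,1]$ that depends on $(\mathcal H_{t-1},p_t)$. Ties have probability zero. Let $\mathbb P_i$ be the law of the public history. Put
$$q_t=\mathbb P_0(a_t=0),\qquad \nu=\sum_tq_t,\qquad \tilde u=\frac{u+\varepsilon}{1+2\varepsilon},\qquad k_t=\operatorname{kl}(\tilde u_t^0,\tilde u_t^1),$$
where $\operatorname{kl}$ is the relative entropy between Bernoulli laws.

**Step 3: information costs refusals.**

**Lemma 3.** $\sigma\sum_t\mathbb E_0k_t\le\Delta\nu$.

*Proof.* Let $\psi(u)=\sigma[(u+\varepsilon)\ln(u+\varepsilon)+(1-u+\varepsilon)\ln(1-u+\varepsilon)]$, so that $\psi'=Q$. Fix a history and a price in round $t$. Let $J(u)$ be the value to buyer 1 of using threshold $u$ now and playing optimally afterwards. Since $\int_u^1Q=\psi(1)-\psi(u)$, the function $J+\gamma_t\psi$ is affine. As $u_t^1$ maximizes $J$ on $[0,1]$,
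$$J(u_t^1)-J(u_t^0)\ge\gamma_t\big[\psi(u_t^0)-\psi(u_t^1)-\psi'(u_t^1)(u_t^0-u_t^1)\big]=\gamma_t\sigma(1+2\varepsilon)k_t .$$

At any history $\mathcal H_{t-1}$, let $X_t\in[0,W_t]$ be the expectation of $\sum_{j\ge t}\gamma_ja_j$ under the thresholds of buyer 0. If buyer 1 uses these thresholds from round $t$ onwards, he gets $V_t^0+\Delta X_t$. His shortfall from $V_t^1$ is the expected sum of the one-round shortfalls, so
$$V_t^1\ge V_t^0+\Delta X_t+\sigma\,\mathbb E_0\Big[\sum_{j\ge t}\gamma_jk_j\,\Big|\,\mathcal H_{t-1}\Big].\tag{8}$$
Conversely, buyer 0 can use the thresholds of buyer 1, so $V_t^1\le V_t^0+\Delta W_t$. Taking expectations under $\mathbb P_0$ gives, for every $t$,
$$\sigma\sum_{j\ge t}\gamma_j\mathbb E_0k_j\le\Delta(W_t-\mathbb E_0X_t)=\Delta\sum_{j\ge t}\gamma_jq_j .$$
Now apply (7). ∎

Let $\tilde{\mathbb P}_i$ be the law of the history when the refusal probabilities are $\tilde u_t^i$. Since $|\tilde u-u|\le\varepsilon$, its total variation distance from $\mathbb P_i$ is at most $T\varepsilon$. Also $0\le k_t\le\ln(1+1/\varepsilon)$. The chain rule and Lemma 3 give
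$$\operatorname{KL}(\tilde{\mathbb P}_0,\tilde{\mathbb P}_1)\le\frac{\Delta\nu}\sigma+T^2\varepsilon\ln(1+1/\varepsilon).$$
By Pinsker's inequality,
$$\delta:=\operatorname{TV}(\mathbb P_0,\mathbb P_1)\le\sqrt{\frac{\Delta\nu}{2\sigma}}+o(1),\tag{9}$$
where the $o(1)$ term depends only on $T$.

**Step 4: conclusion.** Values are at least $1/4$. So (6) and (7) show that the regret against buyer 0 is at least $\nu/4$. If $\nu>\sqrt{\sigma T}$, we are done.

Otherwise, (9) gives $\delta\le1/3$ for large $T$. By (8), $V_t^1\ge\Delta X_t$ at every history. For buyer 1, (6) then yields
$$\rho_t\ge\Delta\,\mathbb E_1X_t\ge\Delta(\mathbb E_0X_t-\delta W_t)=\Delta\sum_{j\ge t}\gamma_j(1-\delta-q_j).$$
By (7), the regret against buyer 1 is at least $\Delta(2T/3-\nu)\ge\Delta T/2=\sqrt{\sigma T}/16$. Since $\sigma\asymp1/\log T$, the theorem follows. ∎

## D Proof of Theorem 4

**Step 1: the bound $\Lambda/4$.** Let $\mathcal D$ be uniform on $[0,1]$. Given the history and $p_t$, the buyer accepts when $v_t$ exceeds an indifference point $\tau\in\mathbb R$. His conditional value is the nonnegative value of refusing plus $\gamma_t\mathbb E(v_t-\tau)^+$. By (6),
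$$\rho_t\ge\gamma_t\mathbb E\big[(v_t-\tau)^++v_t\mathbf 1\{v_t<\tau\}\big]=\gamma_t\mathbb E\big[v_t-\tau\mathbf 1\{v_t\ge\tau\}\big]\ge\gamma_t/4 .$$
Identity (7) gives $R_T\ge\Lambda/4$.

**Step 2: the bound $M/4$.** Let $\mathcal D$ be a point mass at $v$, so that the two benchmarks coincide. Let $U(v)$ be the buyer's optimal surplus, extended by $0$ to $v<0$, and let $X_t(v)=\sum_{j\ge t}\gamma_j\mathbb E_va_j$. The function $U$ is convex with slopes in $[0,W_1]$, and $U'=X_1$ almost everywhere.

A buyer with value $v-h$ can imitate buyer $v$ before round $t$ and refuse afterwards. So
$$U(v-h)\ge U(v)-\mathbb E_vV_t-h\big(X_1(v)-X_t(v)\big).$$
Write $\beta_h(v)=U(v-h)-U(v)+hU'(v)$. By (6), for almost every $v\in[0,1]$,
$$\rho_t\ge hX_t(v)+v\big(W_t-X_t(v)\big)-\beta_h(v)\ge\min(h,v)W_t-\beta_h(v).$$
Moreover,
$$\int_0^1\beta_h(v)\,dv=\int_0^h\big(U(1)-U(1-z)\big)\,dz\le\frac{h^2W_1}2 .$$
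The lower bound on $\rho_t$ therefore averages over $v$ to at least $hW_t-h^2W_1$. For $h=W_t/(2W_1)$ this equals $W_t^2/(4W_1)$. By (7) and summation by parts,
$$\sup_vR_T\ge\sum_t\frac{W_t^2-W_{t+1}^2}{4W_1\gamma_t}\ge\sum_t\frac{W_t}{4W_1}=\frac M4.\qquad∎$$

## E Proof of Corollaries 1 and 2

**Polynomial discounts.** Constants may depend on $\alpha$, and $T$ is large. We have $\Lambda\le1+\alpha\ln T$ and $\gamma_{t-1}/\gamma_t\le1+C/t$. The order of $M$ is $T$ for $\alpha<1$, $T/\log T$ for $\alpha=1$, and $T^{2-\alpha}$ for $1<\alpha<2$. Theorems 3 and 4 give the lower bounds.

For $\alpha<1$ the upper bound is trivial. Otherwise we apply Theorem 2 with $n=\sqrt T$.

For $\alpha=1$, take $s=\lceil\sqrt T\rceil$. Then $W_s\asymp\log T$, and $C/t\le c_0(tW_s)^{-2/3}$ for all $t>s$. So Assumption 1 holds, and $M_s\le T/W_s=O(T/\log T)$.

For $\alpha>1$ and $s\le T/2$, we have $W_s\asymp s^{1-\alpha}$ and $M_s\asymp s^{\alpha-1}\sum_{t=s}^Tt^{1-\alpha}$. The inequality of Assumption 1 holds in round $t$ if $t\ge Cn/c_0$, or if $t^{2\alpha-3}\le c\,s^{2\alpha-2}$ for a small constant $c$.

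- If $\alpha\le3/2$, a large constant $s$ suffices. Then $M_s=O(T^{2-\alpha})$.
- If $\alpha>3/2$, take $s=\lceil C'n^{(2\alpha-3)/(2\alpha-2)}\rceil$ with $C'$ large. Then $M_s$ is $O(T^{5/4-\alpha/2})$ for $\alpha<2$, $O(T^{1/4}\log T)$ for $\alpha=2$, and $O(s)$ for $\alpha>2$. Each of these is $O(\sqrt T)$.

The claims on $R_T^{\rm fix}$ follow from $M/4\le R_T^{\rm fix}\le R_T^\star$.

**Geometric discounts.** Here $M\asymp H$ and $\Lambda\asymp T/H$, which gives the lower bound. Since $e^{1/H}\le1+2/H$, Assumption 1 holds with $s=1$ and $n=c_0H/2$, provided $n\ge3$. If $n<3$, then $H$ is bounded and $R_T\le T$ suffices.

**Corollary 2.** If the limit is below $1$, then $\Lambda=\Omega(T)$. Theorem 4 thus shows that both conditions are necessary. Conversely, suppose they hold, and fix $n\ge3$. Some fixed $s$ satisfies Assumption 1 for all $T\ge s$. Then $W_1/W_s$ is bounded, so $M_s\le MW_1/W_s=o(T)$. Also $\Lambda=o(T)$. Theorem 2 gives $\limsup_TR_T^\star/T\le2/n$, and $n$ is arbitrary. ∎

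## References

- K. Amin, A. Rostamizadeh and U. Syed. Learning prices for repeated auctions with strategic buyers. *NeurIPS*, 2013.
- S. Balseiro, V. Mirrokni and R. Paes Leme. Dynamic mechanisms with martingale utilities. *Management Science*, 2018.
- G. Brier. Verification of forecasts expressed in terms of probability. *Monthly Weather Review*, 1950.
- P. Courty and H. Li. Sequential screening. *Review of Economic Studies*, 2000.
- Y. Deng, S. Lahaie and V. Mirrokni. Robust pricing in dynamic mechanism design. *ICML*, 2020.
- A. Drutsa. On consistency of optimal pricing algorithms in repeated posted-price auctions with strategic buyer. arXiv:1707.05101, 2017.
- N. Haghtalab, T. Lykouris, S. Nietert and A. Wei. Learning in Stackelberg games with non-myopic agents. *EC*, 2022.
- R. Kleinberg and T. Leighton. The value of knowing a demand curve: bounds on regret for online posted-price auctions. *FOCS*, 2003.
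- M. Mohri and A. Muñoz Medina. Revenue optimization in posted-price auctions with strategic buyers. arXiv:1411.6305, 2014.
- R. Myerson. Optimal auction design. *Mathematics of Operations Research*, 1981.
- J. Rust. Optimal replacement of GMC bus engines: an empirical model of Harold Zurcher. *Econometrica*, 1987.
- S. Zuo. The power of menus in dynamic pricing: optimal regret and equivalence results. arXiv:2604.24093, 2026.
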